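# The Minimization of Nearest Neighbor Regression Function Estimates Without Uniform Convergence

Claude

*Autonomous unpublished manuscript*

***Abstract*—A continuous regression function is minimized by minimizing its $k_n$-nearest neighbor estimate, where $k_n/n\to0$. The noise is additive, and the $n$ sample points are drawn independently from an atomless distribution with compact support. If the estimate is minimized over the sample points, or over the whole support in dimension one or two, far fewer neighbors are needed than for uniform convergence. The search converges in probability for every $k_n\to\infty$ under a condition on one tail of the noise, and this condition cannot be weakened. If the noise also has an exponential moment, $k_n/\log\log n\to\infty$ gives convergence with probability one. With Gaussian noise, $k_n$ need not grow at all. The situation changes in dimension three or more, whatever the norm. If the noise is Gaussian, $k_n\ge2$, and $k_n/\log n$ does not tend to infinity, then for some sampling density on the cube, minimization over the whole cube leads along a subsequence to the maximum of a linear function.**

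## I. Introduction

Suppose that a function $Q$ on $R^d$ can be measured only with error, and that one measurement $Y_i$ has been made at each of the points $X_1,\dots,X_n$. To locate the minimum of $Q$, one may smooth the measurements and minimize the result. Devroye [1] studied this method for the nearest neighbor estimate

$$q_n(x)=k^{-1}\sum_{i\in A_{n,k}(x)}Y_i,\qquad k=k_n. \tag{1}$$

Here $A_{n,k}(x)$, called the *neighborhood* of $x$, holds the indices of the $k$ points among $X_1,\dots,X_n$ that are nearest to $x$ in a given norm. Ties go to the smaller index.

We assume throughout that $k_n/n\to0$, that the $X_i$ are independent with a common atomless distribution $G$ of compact support $B$, and that $Q$ is continuous on $B$. The noise is additive:

$$Y_i=Q(X_i)-Z_i,$$

where $Z_1,Z_2,\dots$ are independent copies of a zero-mean random variable $Z$, independent of the $X_i$. The sign is chosen so that a large $Z_i$ makes a point look better than it is.

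Two searches are considered, both of which appear in [1, Section VII]. The *sample search* minimizes $q_n$ over the candidates $X_1,\dots,X_n$. The *full search* admits every point of $B$ as a candidate. For either search, let $\Delta_n$ be the supremum of $Q(x)-q_{\min}$ over the minimizing candidates $x$, where $q_{\min}=\min_BQ$.

The guarantees known to us for $k>1$ rest upon uniform bounds such as

$$\Delta_n\le2\|q_n-Q\|_\infty=2\sup_{x\in B}|q_n(x)-Q(x)|. \tag{2}$$

In [1], the right side is shown to tend to zero with probability one if the noise has exponential tails and $k_n/\log n\to\infty$. Later work on uniform convergence can be found in [2], [3]. Jiang [4] gives a finite sample bound for the sample search, in which $k$ must exceed a multiple of $\log n$ and the noise contributes a term of order $\sqrt{\log n/k}$. With Gaussian noise, the uniform error really is this large.

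There is, however, a hint that (2) is wasteful. For $k=1$, the sample search returns the point with the lowest measurement. This is known to work when the extreme values of the noise are stable, as they are in the Gaussian case (see Devroye and Krzyżak [5]). Searches that average repeated measurements at each point are analyzed by Chia and Glynn [6]. In both settings the competing estimates are independent, so the geometry of overlapping neighborhoods plays no role.

We ask how many neighbors are needed to *minimize* the estimate, as opposed to making it uniformly accurate. When $k$ is small, $q_n$ has deep spurious wells everywhere. They do no harm if the deepest well is about equally deep in every part of $B$, and whether this is so depends upon the number of distinct neighborhoods. For fixed $k$, this number is linear in $n$ for the sample search and in the plane, but it can be quadratic in $R^3$.

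Section II gives sharp conditions on the noise and on $k_n$ for the linear cases. Section III shows that the full search undergoes a transition between dimensions two and three. Sections IV and V treat the simplified estimate of [1] and the rate of convergence. The proofs are collected in the Appendix.

## II. Minimization with Few Neighbors

Write $S_k=Z_1+\dots+Z_k$. Our first condition concerns only the tail of the noise that can lure the search.

*Condition C1:* There exist an integer $m\ge1$ and a number $L>0$ such that

$$P\{S_m>t+L\}\le\tfrac12P\{S_m>t\},\qquad\text{all }t\ge0.$$

In other words, some $S_m$ has a bounded mean excess $E\{S_m-t\mid S_m>t\}$ on $t\ge 0$. The condition holds with $m=1$ if $Z$ is bounded from above, or if $Z$ has a log-concave density (Gaussian, Laplace, logistic, and so on).

*Condition C2:* One of the following holds, the norm being arbitrary:

a) the sample search is used;

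b) the full search is used and $d\le2$;

c) the full search is used, $B$ is a convex body, and $G$ has a density that is bounded away from zero and infinity on $B$.

*Theorem 1:* If conditions C1 and C2 hold and $k_n\to\infty$, then $\Delta_n\to0$ in probability. If in addition $E\{e^{\lambda|Z|}\}<\infty$ for some $\lambda>0$ and

$$k_n/\log\log n\to\infty,$$

then $\Delta_n\to0$ with probability one.

These are the growth rates that govern the weak and strong convergence of $q_n(x)$ at a single point [7]. Notice that the first part asks nothing of the other tail of $Z$ beyond a finite mean. The next theorem shows that condition C1 and both growth rates are needed, even on the line.

*Theorem 2:* Let $G$ be uniform on $[0,1]\cup[2,3]$, and let $Q=0$ on $[0,1]$ and $Q=\eta>0$ on $[2,3]$. The following statements hold for either search.

i) If condition C1 fails and $\eta=1$, there is a sequence $k_n\to\infty$, with $k_n/n\to0$, for which $\Delta_n$ does not tend to zero in probability.

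ii) Let $Z+1$ have the standard exponential distribution, so that the noise satisfies all the hypotheses of Theorem 1. If $k_n$ does not tend to infinity, then $\Delta_n$ does not tend to zero in probability. If $k_n$ is nondecreasing and $k_n/\log\log n$ does not tend to infinity, then for some $\eta>0$,

$$P\{\Delta_n=\eta\text{ infinitely often}\}\ge1/3.$$

Thus C1 describes exactly the noise distributions for which the first conclusion of Theorem 1 holds for all $k_n\to\infty$ and all admissible $G$ and $Q$.

The standing assumptions cannot be dropped either. In the example of Theorem 2, let the noise be Gaussian and let $k_n=O(\log n)$. Suppose that the noise is switched off on $[0,1]$, or that this interval is collapsed to an atom. Then only $[2,3]$ contains wells of depth of order $\sqrt{\log n/k_n}$, and the search goes there if $\eta$ is small.

## III. Gaussian Noise and the Dimension

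In this section and in Section V, $Z$ is Gaussian with variance $\sigma^2>0$.

*Theorem 3:* If the noise is Gaussian and condition C2 holds, then $\Delta_n\to0$ with probability one for every sequence $k_n$ with $k_n/n\to0$.

One might expect that condition C2 is only a convenience, and that a more thorough minimization of $q_n$ cannot hurt. This is false. Write $x^{(1)}$ for the first coordinate of $x$.

*Theorem 4:* Let $d\ge3$, let the norm be arbitrary, and let the noise be Gaussian. Assume that $k_n\ge2$ and $\liminf k_n/\log n<\infty$. Then there exist $\eta>0$, a distribution $G$ with a positive density on $B=[0,1]^d$, and a sequence $n_j\to\infty$ with the following property. For $Q(x)=\eta x^{(1)}$ and every $\epsilon>0$,

$$P\Big\{\text{every minimizer }x\text{ of }q_{n_j}\text{ on }B\text{ has }Q(x)>\max_BQ-\epsilon\Big\}\to1.$$

On the very same data, the sample search converges to the minimum by Theorem 3. Combining these theorems with (2) and the uniform convergence proved in [1] for the maximum component norm and the Euclidean norm, we obtain the following.

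*Corollary:* Let the noise be Gaussian, let $k_n\ge2$, and let one of these two norms be used. If $d\le2$, the full search converges for all admissible $G$ and $Q$. If $d\ge3$, it converges for all admissible $G$ and $Q$ if and only if $k_n/\log n\to\infty$. Convergence may be understood in probability or with probability one.

The mechanism behind Theorem 4 is as follows. In an ordinary region, the deepest well has depth about $\sigma\sqrt{2\log n/k}$. In $R^3$, many small clusters of $k/2$ points can be placed along two skew segments so that any cluster on the first and any cluster on the second together form a neighborhood. The full search then chooses the luckiest cluster on each segment separately, and it finds a well of depth about $2\sigma\sqrt{\log n/k}$.

The geometric ideas have a history. The linear count for the sample search comes from Stone's cone argument [8]. Linear bounds in the plane are due to Buzaglo, Pinchasi, and Rote [9] and to Axenovich and Ueckerdt [10]; we prove a version that allows for ties. That Delaunay graphs in $R^3$ can have quadratic size is classical for the Euclidean norm (see [11]) and is known for the maximum component norm [12]. Lemma 5 carries out the skew segment construction for every norm.

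## IV. The Simplified Estimate

To save computation, Devroye [1, Section IV] introduced the estimate $\tilde q_n(x)=q_n(X_1^x)$, where $X_1^x$ is the sample point nearest to $x$. He observed that it takes at most $n$ values, far fewer than $q_n$ can. For optimization, this observation turns out to be decisive.

A point $x$ minimizes $\tilde q_n$ on $B$ if and only if $X_1^x$ is a minimizer in the sample search. Also, $\sup_{x\in B}\|X_1^x-x\|\to0$ with probability one, and $Q$ is uniformly continuous. Hence *Theorems 1 and 3 hold for the minimization of $\tilde q_n$ over all of $B$, in every dimension and without condition C2.* In particular, the cheaper estimate succeeds in the example of Theorem 4.

## V. Rate of Convergence

The loss in (2) can be quantified.

*Theorem 5:* Let the noise be Gaussian, let $Q$ be Lipschitz, and let $G$ be as in condition C2c). If $k_n\le n^{1/(d+5)}$, then there is a constant $C$ such that, for either search and with probability tending to one,

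$$\Delta_n\le C\,\frac{\log(k_n\log n)}{\sqrt{k_n\log n}},\qquad\text{while}\qquad\|q_n-Q\|_\infty\ge\frac\sigma2\sqrt{\frac{\log n}{k_n}}.$$

If $k_n$ is bounded by a power of $\log n$, the error of the search is therefore smaller than the uniform error by a factor of order at least $\log n/\log\log n$. For $k_n=o(\log n)$, the former tends to zero while the latter tends to infinity.

## Appendix

The letters $c,C$ denote positive constants that do not depend upon $n,N,k,t$ and may change from line to line. For an index set $A$, put $S(A)=\sum_{i\in A}Z_i$. Since $G$ has no atoms, we may assume that the $X_i$ are distinct. Neighborhoods depend only upon the $X_i$, so they are independent of the noise.

*Lemma 1:* If condition C1 holds and $\epsilon>0$, there exist $c>0$ and $k_0$ such that

$$P\{S_k>t+\epsilon k\}\le e^{-ck}P\{S_k>t\},\qquad t\ge0,\ k\ge k_0.$$

*Proof:* Iteration of C1 gives

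$$P\{S_m>y+s\}\le2^{1-s/L}P\{S_m>y\},\qquad y,s\ge0. \tag{3}$$

Since $P\{Z\ge0\}>0$, we also have $P\{S_l>y\}\le CP\{S_m>y\}$ for $0\le l\le m$. Thus $E\{e^{\lambda Z}\}$ is finite for small $\lambda>0$. Because $E\{Z\}=0$, we can choose $\lambda>0$ with $E\{e^{\lambda Z}\}\le e^{\lambda\epsilon/6}$. Put $s=\epsilon k/3$. Then $P\{S_l>s\}\le e^{-\lambda s/2}$ for all $l\le k$.

Let $k\ge m$, $u=t+s$, and $\pi=P\{\max_{l\le k}S_l>u\}$. Observe the walk at the times $l_0,l_0+m,\dots,k$, where $0\le l_0<m$. Let $\tau$ be the first of these times at which it exceeds $u$. For an observation time $l>l_0$, condition on the walk up to time $l-m$ and use (3) with $y=u-S_{l-m}$ to get

$$P\{\tau=l,\ S_l>u+s\}\le2^{1-s/L}P\{\tau=l\}.$$

For the first time, $P\{S_{l_0}>u+s\}\le C2^{-s/L}P\{S_m>u\}\le C2^{-s/L}\pi$.

If $S_k>t+\epsilon k=u+2s$, then $\tau$ exists, and either $S_\tau>u+s$ or $S_k-S_\tau>s$. Hence

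$$P\{S_k>t+\epsilon k\}\le\pi\big(C2^{-s/L}+e^{-\lambda s/2}\big).$$

Finally, stopping the walk when it first exceeds $u$ shows that

$$\pi\min_{l\le k}P\{S_l\ge-s\}\le P\{S_k>t\}.$$

The minimum is at least $1-E\{|S_k|\}/s$, which tends to one by the law of large numbers. Q.E.D.

*Lemma 2:* There is a constant $\gamma\ge1$, depending only upon the norm, such that each index belongs to $A_{n,k}(X_i)$ for at most $\gamma k$ values of $i\le n$. Consequently, among any $h$ sample points there are at least $h/(\gamma k^2)$ with pairwise disjoint neighborhoods.

*Proof:* We follow Stone [8]. Cover the unit sphere with $\gamma$ sets of diameter less than one, and consider the cones that they span with apex $X_j$. If $X_i$ and $X_l$ lie in one cone and $0<\|X_l-X_j\|\le\|X_i-X_j\|$, then $\|X_i-X_l\|<\|X_i-X_j\|$ by the triangle inequality.

Suppose that one cone contained $k$ points $X_i\ne X_j$ with $j\in A_{n,k}(X_i)$. The farthest of them from $X_j$ would have $k$ sample points, itself included, strictly nearer than $X_j$, which is impossible. Thus $j$ occurs at most $\gamma(k-1)+1$ times. Each neighborhood therefore meets those of at most $\gamma k^2$ sample points, and greedy selection gives the second statement. Q.E.D.

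*Lemma 3:* Let $\nu_{n,k}$ be the number of distinct sets $A_{l,k}(x)$, where $k\le l\le n$ and $x$ is a candidate at time $l$. Under condition C2,

$$E\{\nu_{n,k}\}\le Cnk^{d+5}.$$

*Proof:* A neighborhood at time $l$ that does not contain $l$ was already a neighborhood at time $l-1$. It suffices to show that the expected number containing $l$ is at most $Ck^{d+5}$. In case a), this follows from Lemma 2.

For the full search, let $\rho_l$ be the number of neighborhoods at time $l$. Move the point $X_l$ to position $j$ in the sample, keeping the order of the others. This does not change the distribution of the sample. It can only favor the moved point in ties, so every neighborhood that contained this point still consists of the same points. Thus the expected number of neighborhoods containing $l$ is at most the expected number containing $j$. Averaging over $j\le l$ bounds it by $(k/l)E\{\rho_l\}$. We will show that $\rho_l\le Clk^4$ in case b) and that $E\{\rho_l\}\le Clk^d$ in case c).

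*Case b).* Each $x$ orders the indices by distance, with ties broken by index. For $T\subseteq\{1,\dots,l\}$, let $\mathcal G(T)$ be the graph on $T$ that joins $i$ and $j$ if they are the first two members of $T$ in the order of some $x$. Draw this edge as the broken line from $X_i$ through $x$ to $X_j$.

Edges without a common vertex do not meet. Otherwise, there would be intersecting segments $[X_i,x]$ and $[X_{i'},x']$ such that $i$ precedes $i'$ at $x$ and $i'$ precedes $i$ at $x'$. The triangle inequality through the common point gives

$$\|x-X_{i'}\|+\|x'-X_i\|\le\|x-X_i\|+\|x'-X_{i'}\|.$$

Both comparisons are then ties, so $i<i'$ and $i'<i$, a contradiction. By the Hanani–Tutte theorem [13], a graph with such a drawing is planar. Hence $\mathcal G(T)$ has at most $3|T|$ edges.

Let $k\ge2$, the case $k=1$ being trivial. Call two indices *linked* if they lie in a common neighborhood. Following Clarkson and Shor [14], form $T'$ by retaining each member of $T$ independently with probability $1/k$. A linked pair in $T$ is an edge of $\mathcal G(T')$ with probability at least $k^{-2}(1-1/k)^{k-2}\ge1/(ek^2)$. The expected number of edges is at most $3|T|/k$, so $T$ contains at most $3ek|T|$ linked pairs.

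Every nonempty $T$ therefore has a member linked to at most $17k$ others in $T$. By removing such members in turn, we can list the indices so that each is linked to at most $17k$ later ones. A neighborhood consists of its first index in the list and some of these later indices.

The neighborhoods cannot shatter a set $T$ of five indices, since $\mathcal G(T)$ would then be complete and hence not planar. By Sauer's lemma [15], they cut at most $(17k+1)^4$ subsets from a set of size at most $17k$. Thus $\rho_l\le l(17k+1)^4$.

*Case c).* Put $\delta=k^{-1}(k/l)^{1/d}$, and choose a $\delta$-net of $B$ with at most $C\delta^{-d}=Clk^{d-1}$ points, all in $B$. For a net point $z$ and an integer $0\le i\le\operatorname{diam}(B)/\delta$, let $J$ count the sample points at distance less than $(i-1)\delta$ from $z$. Let $H$ count those whose distance lies in $[(i-1)\delta,(i+2)\delta)$.

Suppose that $\|x-z\|\le\delta$ and that the $k$th neighbor of $x$ is at a distance in $[i\delta,(i+1)\delta)$. Then $J<k$, and $A_{l,k}(x)$ consists of the $J$ inner points and some of the $H$ others. Hence

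$$\rho_l\le\sum_{z,i}2^HI_{\{J<k\}}.$$

The bounds on the density and the convexity of $B$ give

$$E\{H\}\le C\Big(\frac{i+1}k\Big)^{d-1},\qquad E\{J\}\ge ck\Big(\frac{i-1}k\Big)^d\quad(i\ge1).$$

Using $I_{\{J<k\}}\le\min(1,e^{k-J})$ and the multinomial generating function, we obtain

$$E\{2^HI_{\{J<k\}}\}\le\exp\big(E\{H\}+\min(0,\,k-E\{J\}/2)\big)\le Ce^{-ci/k}.$$

For the last step, treat $i\le C_1k$ and $i>C_1k$ separately, with $C_1$ a large constant. Summation over $i$ and $z$ yields $E\{\rho_l\}\le Clk^d$. Q.E.D.

For the next lemma, fix $\epsilon>0$ and $0<\beta\le1$. Choose $r>0$ so that $|Q(x)-Q(y)|\le\epsilon$ whenever $\|x-y\|\le r$. Call $X_i$ *good* if $Q(X_i)\le q_{\min}+\epsilon$. Let $\Omega_N$ be the event that at least $\beta N$ of $X_1,\dots,X_N$ are good and that every ball of radius $r$ centered in $B$ contains at least $\beta N$ of $X_1,\dots,X_N$. Write $\Delta_{n,k}$ for the error at time $n$ when $k$ neighbors are used.

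*Lemma 4:* Assume condition C2, and put $b=\beta/(2\gamma)$. For $k\le\beta N$ and all real $t$,

$$P\{\Omega_N,\ \Delta_{N,k}>4\epsilon\}\le CNk^{d+5}P\{S_k>t+\epsilon k\}+P\{S_k<t\}^{\lceil bN/k^2\rceil}, \tag{4}$$

where $C$ does not depend upon $\epsilon,r,\beta$. The same bound holds with $\max_{N\le n\le2N}\Delta_{n,k}$ in place of $\Delta_{N,k}$ if the last term is multiplied by $3k/b$.

*Proof:* On $\Omega_N$, for $n\ge N$ and $x\in B$,

$$|q_n(x)-Q(x)+S(A_{n,k}(x))/k|\le\epsilon.$$

Suppose that the neighborhoods of all candidates at time $n$ have $S(A)\le t+\epsilon k$, and that the neighborhood of some good $X_i$ has $S(A)\ge t$. Then every minimizer $x$ satisfies

$$Q(x)-2\epsilon-t/k\le q_n(x)\le q_n(X_i)\le q_{\min}+2\epsilon-t/k,$$

so $\Delta_{n,k}\le4\epsilon$. By Lemma 3, the probability that the first supposition fails for some $n\le2N$ is bounded by the first term in (4).

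For the second supposition, divide the times $N,\dots,2N$ into at most $3k/b$ blocks $[n_0,n_1]$ with $n_1-n_0\le bN/k$. By Lemma 2, at most $\gamma k(n_1-n_0)\le\beta N/2$ sample points have a neighborhood at time $n_1$ that contains an index exceeding $n_0$. On $\Omega_N$, at least $\beta N/2$ good points among $X_1,\dots,X_N$ therefore keep the same neighborhood throughout the block. At least $\lceil bN/k^2\rceil$ of these neighborhoods are disjoint. Given the $X_i$, their sums are independent copies of $S_k$, so the probability that all are below $t$ is at most the last term in (4). For (4) itself, only the first block is needed. Q.E.D.

*Proof of Theorem 1:* Fix $\epsilon>0$, and cover $B$ with finitely many balls of radius $r/2$ centered in $B$. These balls and the set $\{Q\le q_{\min}+\epsilon\}$ all have positive probability. Let $\beta$ be half the smallest of these probabilities. By Hoeffding's inequality, $P\{\Omega_N^c\}\le Ce^{-cN}$.

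Let $k$ be large and $k\le\beta N$. If $k\le N^{1/4}$, choose $t$ with

$$P\{S_k>t\}\le k^3/N\le P\{S_k\ge t\}.$$

By the law of large numbers, $P\{S_k>-\epsilon k/2\}>1/2\ge k^3/N$, so $t>-\epsilon k/2$. Lemma 1, applied with $\epsilon/2$ at the point $\max(t,0)$, gives $P\{S_k>t+\epsilon k\}\le e^{-ck}k^3/N$. The right side of (4) is then at most $Ck^{d+8}e^{-ck}+e^{-bk}$.

If $k>N^{1/4}$, take $t=-\epsilon k/2$. By Lemma 1, the right side of (4) is at most

$$Ck^{d+9}e^{-ck}+P\{S_k<-\epsilon k/2\}.$$

Both bounds tend to zero as $k\to\infty$, which proves the first part.

If $Z$ has an exponential moment, the last probability is at most $e^{-ck}$. Lemma 4 then gives, for all large $k\le\beta N$,

$$P\Big\{\Omega_N,\ \max_{N\le n\le2N}\Delta_{n,k}>4\epsilon\Big\}\le Ce^{-ck}. \tag{5}$$

For large $N$, we have $k_n\le\beta N$ whenever $N\le n\le2N$. Summing (5) over the values of $k_n$ in this range,

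$$P\Big\{\max_{N\le n\le2N}\Delta_n>4\epsilon\Big\}\le Ce^{-cN}+C\exp\Big(-c\min_{N\le n\le2N}k_n\Big).$$

If $k_n/\log\log n\to\infty$, this is summable along $N=2^j$, and the Borel–Cantelli lemma applies. Q.E.D.

*Proof of Theorem 2:* Let $F_n$ be the event that each interval contains at least $n/3$ of the first $n$ points, so that $P\{F_n^c\}\le2e^{-n/18}$. On $F_n$, for $k\le n/3$, every neighborhood is a run of $k$ consecutive points from the candidate's own interval. Let $M_0$ and $M_1$ be the largest values of $S(A)$ for the candidates in $[0,1]$ and in $[2,3]$. Then $\Delta_n=\eta$ whenever $M_1>M_0+\eta k$. Put $p(s)=P\{S_k>s\}$.

i) Fix $k$. Condition on the number $n'\in[n/3,2n/3]$ of points in one interval, and label these points from left to right. For $k\le i\le n'-k+1$, define $V_i$ as follows. In the sample search, it is the noise sum over the neighborhood of the $i$th point. In the full search, where every run of $k$ points is a neighborhood, it is the sum over the points $i-k+1,\dots,i$. In both cases, the maximum $M$ for this interval is the largest of the $V_i$ and of at most $2k$ other sums. Each of these variables is distributed as $S_k$.

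The variable $V_i$ depends only upon the noise at the points $i-k+1,\dots,i+k-1$ and the ratios of their spacings. Uniform spacings are proportional to independent exponential variables. Hence the $V_i$ form part of a stationary $2k$-dependent sequence whose law does not depend upon $n'$.

Let $p^*(s)$ be the probability that the largest of $2k$ consecutive $V_i$ exceeds $s$, so that $p\le p^*\le2kp$. Divide the $V_i$ into groups of $2k$. The union bound and the independence of alternate groups give, for $n\ge100k^2$,

$$P\{M>s\}\le np^*(s)/k,\qquad P\{M\le s\}\le\exp\big(-np^*(s)/(20k)\big). \tag{6}$$

Let $h$ be an integer with $2^h\ge4k$. Since C1 fails, there is a $t\ge0$ with $p(t+hk)>p(t)/2$. Then

$$p^*(t+hk)>p^*(t)/(4k)\ge2^{-h}p^*(t).$$

So one of $s=t,t+k,\dots,t+(h-1)k$ satisfies $p^*(s+k)\ge p^*(s)/2$. Moreover, $0<p^*(s)\le4kp(hk)$. By increasing $h$, we can thus make $n=\lfloor k/(2p^*(s))\rfloor$ as large as we please.

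Given the numbers of points in the two intervals, $M_0$ and $M_1$ are independent. By (6), $M_0\le s$ with probability at least $1/2$, and $M_1>s+k$ with probability at least $1-e^{-1/100}$. Hence for every $k$ there are arbitrarily large $n$ with $P\{\Delta_{n,k}=1\}\ge1/250$. Choose such values $n(k)\ge100k^2$, increasing in $k$, and put $k_n=k$ for $n(k)\le n<n(k+1)$.

ii) Here $p(s+y)\ge e^{-y}p(s)$ for $y\ge0$, as is seen by conditioning on all but one summand. Condition on the $X_i$, assume $F_n$, and let $0\le n'\le n/(12\gamma k)$. Choose $s$ with $np(s)=1/2$. There are at most $n$ neighborhoods, so the event $D=\{M_0\le s\}$ has probability at least $1/2$.

By Lemma 2, at least $n/3-\gamma kn'\ge n/4$ sample points in $[2,3]$ have neighborhoods that use only indices in $(n',n]$. At least $n/(4\gamma k^2)$ of these neighborhoods are disjoint. Let $R$ be the event that one of them has $S(A)>s+\eta k$. Then

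$$P\{R\}\ge1-\exp\big(-e^{-\eta k}/(8\gamma k^2)\big). \tag{7}$$

The events $D$ and $R$ are independent, and together they imply $\Delta_n=\eta$. If $k_n$ takes some value infinitely often, the first assertion follows with $n'=0$.

Now let $k_n$ be nondecreasing, with $k_N\le\kappa\log\log N$ for infinitely many $N$, and put $\eta=1/(4\kappa)$. For a large such $N$, define

$$n_j=\lceil\sqrt N\rceil\lceil\log N\rceil^j,\qquad0\le j\le J=\Big\lfloor\frac{\log N}{3\log\log N}\Big\rfloor,$$

so that $n_J\le N$. With probability tending to one, all the $F_{n_j}$ occur. Given the $X_i$, define $D_j$ and $R_j$ as above, with $n=n_j$ and $n'=n_{j-1}$, for $1\le j\le J$.

The $R_j$ involve disjoint sets of noise variables, none of which enter the $D_j$. By (7), $P\{R_j\}\ge(\log N)^{-1/3}$. The expected number of $D_j$ that occur is at least $J/2$, so at least $J/4$ of them occur with probability at least $1/3$. Given these, one of the corresponding $R_j$ occurs with probability at least

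$$1-\big(1-(\log N)^{-1/3}\big)^{J/4}\to1.$$

Thus $P\{\Delta_n=\eta\text{ for some }n\ge\sqrt N\}\ge1/3-o(1)$ along our sequence of $N$, and the second assertion follows. Q.E.D.

*Proof of Theorem 3:* By (5), the values $k>\log N$ contribute at most $CN^{-c}$ to the probability of an error exceeding $4\epsilon$ on $\Omega_N$ at some time in $[N,2N]$. For the smaller values we use the Gaussian inequality

$$P\{S_k>t+\epsilon k\}\le e^{-\epsilon t/\sigma^2}P\{S_k>t\},\qquad t\ge0, \tag{8}$$

which follows by shifting the density. For $k\le\log N$, choose $t$ with $P\{S_k\ge t\}=(\log N)^3/N$. Then $t\ge\sigma\sqrt{k\log N}$ for large $N$, and Lemma 4 gives

$$P\Big\{\Omega_N,\max_{N\le n\le2N}\Delta_{n,k}>4\epsilon\Big\}\le C(\log N)^{d+8}e^{-\epsilon\sqrt{\log N}/\sigma}+CN^{-b}\log N.$$

After summation over $k\le\log N$, all these bounds are summable along $N=2^j$, and so is $P\{\Omega_N^c\}$. Q.E.D.

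*Lemma 5:* For every norm on $R^d$, $d\ge3$, and every $M$, there exist distinct points $a_1,\dots,a_M,b_1,\dots,b_M$ and closed balls $K_{il}$, $1\le i,l\le M$, such that $K_{il}$ contains $a_i$ and $b_l$ in its interior and contains none of the other points.

*Proof:* By passing to a subspace, we may take $d=3$. Let $K$ be the unit ball. Call a direction *regular* if the boundary of $K$ contains no segment parallel to it. McMinn [16] proved that almost every direction is regular. By Fubini's theorem, the regular directions are dense in almost every plane through the origin. Also, almost every linear functional attains its maximum on $K$ at a single point, since the support function is differentiable almost everywhere.

We can therefore choose a linear functional $\varphi$ whose maximum on $K$ equals one and is attained only at a point $v$, and whose kernel $H$ has a dense set of regular directions.

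Fix a regular unit vector $e_1\in H$. Let $\Gamma$ be the set of points $p\in K$ for which the line through $p$ parallel to $e_1$ misses the interior of $K$. By regularity, projection along $e_1$ maps the compact set $\Gamma$ one-to-one onto the boundary of the projection of $K$. So $\Gamma$ is a simple closed curve, and it contains $-v$. Choose a path $p(\theta)$, $0\le\theta\le1$, in $\Gamma$ with

$$p(0)=-v,\qquad p(1)\ne-v,\qquad\|p(\theta)+v\|\le1/10.$$

For $|s|\le1/10$, put $a(s)=-v+se_1$. The ball with center $a(s)-rp(\theta)$ and radius $r>0$ meets the line $\ell_1=-v+Re_1$ only at $a(s)$. For a regular $e\in H$, let $\ell(e)=v+Re$, and consider the convex function

$$g(r)=\operatorname{dist}\big(a(s)-rp(\theta),\,\ell(e)\big)-r.$$

It equals $|2-r|-r$ when $s=\theta=0$, and in general it differs from this by at most $1/4$ on $[1/2,3/2]$. Thus $g(1/2)>0>g(3/2)$, and $g$ has exactly one zero between these points. The ball with this radius meets $\ell(e)$ in exactly one point $b(s,\theta)$. By uniqueness and compactness, the radius and $b(s,\theta)$ are continuous in $(s,\theta)$. Clearly $b(0,0)=v$.

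We claim that $b(0,1)\ne v$ for some regular $e\in H$. Suppose not, and write $p=p(1)$. For every such $e$, the radius is then a zero in $(1/2,3/2)$ of the convex function $\|2v+rp\|-r$. This zero is unique by the same argument as for $g$. Hence a single ball, with center $z=-v-rp$, passes through $v$ and has an interior that misses all the lines $\ell(e)$. By density, its interior misses the plane $v+H$.

Since $\varphi(z)<1$, the point $v$ maximizes $\varphi$ on this ball, so $v=z+rv$. This gives $p=(1-2/r)v$. As $r<2$ and $\|p\|=1$, we get $p=-v$, a contradiction.

Fix $e$ as in the claim. By continuity, there is a nondegenerate segment of $\ell(e)$ that lies between $b(s,0)$ and $b(s,1)$ for all small $|s|$. By the intermediate value theorem, for every small $|s|$ and every $b$ in this segment, some ball meets $\ell_1\cup\ell(e)$ exactly in $a(s)$ and $b$. The two lines are disjoint. Choose $M$ such points on each, and enlarge the $M^2$ balls slightly. Q.E.D.

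*Proof of Theorem 4:* Choose $\kappa$ and an increasing sequence $n_j$ with $k_{n_j}\le\kappa\log n_j$ and $\log n_j\ge j^2$. Put $\eta=0.4\sigma/\sqrt\kappa$ and $w_j=2^{-j-2}$. Let $U_1,U_2,\dots$ be disjoint open cubes in $B$, of total volume less than one, that shrink to a point of the face $x^{(1)}=1$.

For each $j$, write $n=n_j$, $k=k_{n_j}$, and $M=\lceil nw_j/k\rceil$, so that $M=n^{1-o(1)}$. Scale and translate the configuration of Lemma 5 so that all its balls lie in $U_j$. Surround its $2M$ points with disjoint small balls, called *cells*. Take them so small that each cell lies inside or outside each $K_{il}$ according to the position of its center.

Define $G$ as a mixture of uniform distributions. Each cell in $U_j$ has weight $w_j/(2M)$, the cube $U_j$ itself has weight $w_j/n_j^2$, and $B\setminus\bigcup U_j$ has the remaining weight. Then $G$ has a positive density on $B$. All limits below are taken as $j\to\infty$, with $n=n_j$.

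We first find a deep well in $U_j$. With probability tending to one, no point is drawn from the component of weight $w_j/n_j^2$. The number of points drawn from a given cell of $U_j$ is binomial with mean $k/2-o(1)$. Put $k'=\lfloor k/2\rfloor\ge1$ and $k''=\lceil k/2\rceil$. Since $k^2/n\to0$, Stirling's formula shows that this number takes each of the values $k',k''$ with probability at least $c/\sqrt k$.

The number of cells about the $a_i$ with exactly $k'$ points thus has mean $n^{1-o(1)}$. Changing one observation changes it by at most two, so its variance is at most $2n$ by the Efron–Stein inequality. With probability tending to one, there are therefore at least $n^{0.98}$ such cells, and one of them has a noise sum exceeding $\sigma\sqrt{1.94k'\log n}$. Likewise, some cell about a point $b_l$ has exactly $k''$ points and a noise sum exceeding $\sigma\sqrt{1.94k''\log n}$.

The corresponding ball $K_{il}$ contains exactly these $k$ sample points, so they form the neighborhood of its center $z\in B$. For $k\ge2$,

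$$(\sqrt{k'}+\sqrt{k''})^2\ge k\big(1+\sqrt{8/9}\big)>1.94k.$$

Since $Q\le\eta\le0.4\sigma\sqrt{\log n/k}$, we have, with probability tending to one,

$$q_n(z)\le\eta-1.94\sigma\sqrt{\log n/k}\le-1.54\sigma\sqrt{\log n/k}. \tag{9}$$

Next, fix a small $\delta>0$. The box $B'=B\cap\{x^{(1)}\le1-\delta\}$ meets only finitely many $U_j$, so the density of $G$ is bounded away from zero and infinity on $B'$. The distance to the $k$th neighbor tends to zero uniformly on $B$ in probability. Hence, with probability tending to one, every $x\in B$ with $x^{(1)}\le1-2\delta$ has the same neighborhood in the whole sample as in the subsample that falls in $B'$.

Given its size, this subsample is drawn independently from a distribution satisfying condition C2c). By Lemma 3, it has at most $Cnk^{d+5}$ neighborhoods on average. The probability that one of them has $S(A)>1.5\sigma\sqrt{k\log n}$ is at most $Cnk^{d+5}n^{-9/8}\to0$. As $Q\ge0$, it follows that with probability tending to one,

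$$q_n(x)\ge-1.5\sigma\sqrt{\log n/k}\qquad\text{whenever }x^{(1)}\le1-2\delta.$$

By (9), no such $x$ is a minimizer. Since $\delta$ is arbitrary, the theorem follows. Q.E.D.

*Proof of Theorem 5:* Write $k=k_n$ and $w=k\log n$. We apply (4) with $N=n$ and

$$\epsilon=\kappa w^{-1/2}\log w,\qquad\beta=w^{-d/2},$$

where $\kappa$ is a large constant. Since $Q$ is Lipschitz, $r$ may be taken proportional to $\epsilon$.

For large $n$, the set $\{Q\le q_{\min}+\epsilon\}$ and all balls of radius $r/2$ centered in $B$ have probability at least $c\epsilon^d\ge2\beta$. At most $Cw^{d/2}$ such balls are needed to cover $B$, and $\beta n\ge\sqrt n\ge k$. Chernoff's bound gives $P\{\Omega_n\}\to1$.

Choose $t$ with $P\{S_k\ge t\}=w^{2+d/2}/n$. This is at most $n^{-1/2}$ for large $n$, so $t\ge\sigma\sqrt w/2$. By (8), the right side of (4) is at most

$$Cw^{7+3d/2-\kappa/(2\sigma)}+\exp\big(-(\log n)^2/(2\gamma)\big).$$

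This tends to zero if $\kappa$ is large enough, which proves the bound on $\Delta_n$.

By Lemma 2, for large $n$ at least $\sqrt n$ sample points have disjoint neighborhoods. Given the $X_i$, the errors $q_n-Q$ at these points are independent Gaussian variables with variance $\sigma^2/k$. Whatever its mean, each of them exceeds $(\sigma/2)\sqrt{\log n/k}$ in absolute value with probability at least $n^{-1/8-o(1)}$. At least one does so with probability tending to one. Q.E.D.
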